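# Interpolating Arithmetic Read-Once Formulas in Parallel from Rounded Values

Claude

*Autonomous unpublished manuscript*

#### Abstract

Bshouty and Cleve showed that, given exact values, $n$-variable arithmetic read-once formulas over a large field can be interpolated in $O(\log^2 n)$ parallel steps with $O(n^4)$ processors. We determine how much of this parallelism survives over the reals when the oracle supplies $b$ significant bits (and no information where the value is $0/0$). Even for formulas without constants, a randomized algorithm that asks $p$ queries per round needs $\Omega(n/(b+\log p+\log n))$ rounds. Poly-logarithmic time with polynomially many processors therefore requires $n/\mathrm{polylog}(n)$ bits of precision, although the hard formulas can be interpolated sequentially in polynomial time with $b=1$. For formulas without constants and $p\ge n^4$ the bound is tight: $O(1+n/(b+\log p))$ rounds suffice (where computation between rounds is not charged). For such formulas the lower bound holds over every basis that contains division and either addition or subtraction. Over every other arithmetic basis, two rounds suffice.

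## 1 Introduction

An interpolation algorithm has to identify an unknown formula by asking for its values at points of its own choice. For a parallel algorithm, a basic cost is the number of rounds in which these queries are asked.

We consider arithmetic read-once formulas (AROFs), which are built with $+,-,\times,\div$ and use no variable twice. Bshouty, Hancock and Hellerstein [BHH95] interpolate them in randomized polynomial time over large fields. Deterministic algorithms for the division-free case appear in [SV14, MV16]. Bshouty and Cleve [BC98] give an algorithm that takes $O(\log^2 n)$ parallel steps with $O(n^4)$ processors, over any field with at least $3(n^2+3n-2)$ elements. The known obstacles to such a speedup come from small domains: boolean read-once formulas [BC92, B97], and AROFs over fields of size $o(n/\log n)$ (see [BC98]).

All of these algorithms receive exact values. Over a field with about $3n^2$ elements this is a mild assumption, since a value has $O(\log n)$ bits. Over the reals it is natural to ask whether a similar number of leading bits would do. Approximate values have been studied for sparse polynomials (for example in [GLL09]), but we know of no earlier bound that relates precision to rounds for read-once formulas.

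We show that the algorithm of [BC98] has no low-precision counterpart. With $b$-bit answers and $p$ queries per round,

$$
\Omega\!\left(\frac{n}{b+\log p+\log n}\right)
$$

rounds are necessary (Theorem 6). This holds even if the queries are arbitrary real vectors, the answers are correctly rounded with an unbounded exponent, and the processors have unlimited power. The hard formulas use only $+$ and $\div$ and contain no constants, so the difficulty lies entirely in finding their structure. Sequentially they can be identified with $O(n)$ queries and $b=1$. Our oracle gives no information at points where the value is $0/0$. If bounded integer constants are allowed, the lower bound holds without this convention (Theorem 7).

For $p\ge n^4$, we show that every AROF without constants can be identified in $O(1+n/(b+\log p))$ rounds (Theorem 11). This algorithm decodes by exhaustive search, so it settles the number of rounds and not the computation time. We also show that the lower bound needs both division and an additive operation. Without one of them, formulas without constants can be identified in two rounds with $b=1$ (Theorem 12).

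As is usual for bounds on rounds [KUW88, BC92], we use a long random chain and show that each round uncovers only a short piece of it. The difficulty is that a query may use negative values, and values of wildly different sizes, to make the chain transparent. We have to prove that a random product of Möbius maps contracts, uniformly over all parameters that a query can choose.

Such products have been studied since Furstenberg [F63]. Non-stationary versions of his theory, under compactness and moment assumptions, are developed in [GK22]. The closest earlier argument is that of Gouëzel [G21, Proposition 4.1], who proves linear escape for random Schottky elements separated by arbitrary fixed isometries. From him we take the devices of treating inconvenient steps as fixed maps and of splitting each random step into two independent halves. We need a different estimate, on the relative distance between two boundary points, and we prove it by a weighting argument.

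## 2 Identification with Rounded Queries

Write the target in lowest terms as $f=P/Q$. As in [BHH95, BC98], its value at $a\in\mathbb R^n$ is $P(a)/Q(a)\in\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, unless $P(a)=Q(a)=0$, in which case it is ERROR.

Let $b\ge1$ be an integer. A *$b$-bit oracle* for $f$ answers the query $a$ as follows.

- If $f(a)$ is real, it returns $(1+\delta)f(a)$ for some $|\delta|\le 2^{-b}$.
- If $f(a)=\infty$, it returns $\infty$.
- If $f(a)$ is ERROR, it may return anything.

Let $\mathrm{fl}(y)$ be a number with $b$ significant binary digits that is nearest to $y$. There is no bound on the exponent, ties are broken by a fixed rule, and $\mathrm{fl}$ fixes $0$ and $\infty$. An oracle *rounds correctly* if it returns $\mathrm{fl}(f(a))$ whenever $f(a)$ is not ERROR. Our lower bounds use oracles that round correctly, and our algorithms work with every $b$-bit oracle.

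In one *round* an algorithm asks up to $p$ queries, which may depend on its random choices and on the answers from earlier rounds. For every target and every $b$-bit oracle, it must output a formula for the same rational function with probability at least $2/3$. An oracle PRAM with $p$ processors and $r$ steps is such an algorithm with $r$ rounds.

## 3 Preliminaries

A *constant-free AROF* over a basis $\mathcal B\subseteq\{+,-,\times,\div\}$ is a binary tree whose gates are labeled from $\mathcal B$ and whose leaves are distinct variables among $x_1,\dots,x_n$. Not every variable has to occur. There are at most $(32n)^n$ such formulas. Throughout, $n$ is sufficiently large, $\log$ has base 2, and $\partial_i$ denotes $\partial/\partial x_i$.

Define a pair $(P_f,Q_f)$ for each constant-free AROF $f$. For a leaf $x_i$ it is $(x_i,1)$. For $g\pm h$, $g\times h$ and $g\div h$ it is, respectively,

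$$
(P_gQ_h\pm P_hQ_g,\;Q_gQ_h),\qquad (P_gP_h,\;Q_gQ_h),\qquad (P_gQ_h,\;Q_gP_h).
$$

An *atom* is a polynomial $P_f$, where $f$ is a leaf or has top gate $+$ or $-$. We identify atoms that differ only in sign. By the recursion, every $P_f$ and every $Q_f$ is a product of atoms.

For a multilinear polynomial $R$ and $i\ne j$, let

$$
\Delta_{ij}R=R\,\partial_i\partial_jR-\partial_iR\,\partial_jR .
$$

This is the commutator used in [SV14]. Part 1 of the next property is known (see [C26]).

**Property 1**

1. $P_f$ and $Q_f$ are nonzero, multilinear and coprime. Their coefficients lie in $\{0,1,-1\}$, and they have no monomial in common.
2. If $f=g\pm h$, then $P_f$ is irreducible and depends on every variable of $f$.
3. If $f=g\pm h$, then every atom that divides $Q_f$ divides some nonzero $\Delta_{ij}P_f$.

**Proof:** Part 1 follows by induction, since $g$ and $h$ have disjoint variables. For coprimality at a sum, note that an irreducible factor of $Q_g$ divides $P_hQ_g$ but not $P_gQ_h$.

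All subformulas are therefore nonzero, and the chain rule shows that a formula depends on each of its variables. So $\omega_i(g)=Q_g\partial_iP_g-P_g\partial_iQ_g$ is nonzero for every $x_i$ in $g$. For $x_i$ in $g$ and $x_j$ in $h$, expansion gives

$$
\Delta_{ij}P_{g\pm h}=\mp\,\omega_i(g)\,\omega_j(h)\ne0 .
$$

The irreducible factors of a multilinear polynomial have disjoint variables, and $\Delta_{ij}$ vanishes unless $x_i$ and $x_j$ occur in the same factor. This proves part 2.

For part 3, suppose by symmetry that the atom $R$ divides $Q_g$. Then $g$ is not a leaf, and $R$ involves variables from only one child of $g$. Take $x_i$ from the other child and $x_j$ from $h$. Then $R$ divides both $Q_g$ and $\partial_iQ_g$, so it divides $\omega_i(g)$. $\square$

By part 1, these polynomials and their partial derivatives have absolute value at most $3^n$ on $[1,2]^n$. We also need a standard estimate in the other direction.

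**Property 2** Let $G$ be a nonzero integer polynomial of degree at most 2 in each variable, and let $a$ be uniform in $[1,2]^n$. Then $\Pr[\,|G(a)|\le2^{-12n}]\le2^{-n}$.

**Proof:** For every complex $z$ we have $\int_1^2|t-z|^{-1/2}dt\le4$. By the Cauchy–Schwarz inequality, $\int_1^2|g(t)|^{-1/4}dt\le4$ for every monic $g$ of degree at most 2. Factoring out the leading coefficient in one variable at a time gives $\mathbb E\,|G(a)|^{-1/4}\le4^n$. Now apply Markov's inequality. $\square$

## 4 Contraction of Series and Parallel Operations

A *Möbius map* is a bijection $y\mapsto(Ay+B)/(Cy+E)$ of $\hat{\mathbb R}$ with real coefficients. These are the unary gates of [BC98]. We write composition as a product. For real $c\ne0$, the *series* and *parallel* operations are

$$
S_c(y)=y+c,\qquad U_c(y)=\frac{1}{1/y+1/c}=\frac{cy}{y+c}.
$$

We measure relative distance on $\hat{\mathbb R}$ by

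$$
D(y,y')=\begin{cases}0&\text{if }y=y',\\ \min\{1,|\ln(y/y')|\}&\text{if }y,y'\text{ are nonzero reals of the same sign},\\ 1&\text{otherwise.}\end{cases}
$$

The function $D$ is continuous except at $(0,0)$ and $(\infty,\infty)$, where it vanishes. It is therefore lower semicontinuous.

Random choices between $S_c$ and $U_c$ alone need not contract. If the parameters alternate between $1$ and $-1$, then up to changes of sign the two maps are $1-y$ and $y/(y-1)$, which generate a group of order six. We show that contraction does occur, for all parameters, when the identity is added as a third choice.

We begin with positive parameters $c_1,\dots,c_m$. A *word* $w\in\{S,U\}^m$ denotes the product whose $j$th factor from the left is $S_{c_j}$ or $U_{c_j}$. Let $J=(0,\infty)$. The maps $S_c$ and $U_c$ are increasing on $J$, with images $(c,\infty)$ and $(0,c)$. Hence the $2^m$ intervals $wJ$ are disjoint, and they cover $J$ apart from their endpoints.

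**Lemma 1:** Fix $m\ge1$ positive parameters.

(i) For each $y\in\hat{\mathbb R}$, at most two words satisfy $wy\notin J$.

(ii) For $y,y'\in J$, we have $\sum_wD(wy,wy')\le4m^2D(y,y')$.

(iii) For each Möbius map $M$ there is a set $X$ of at most two words such that, for all $y,y'\in J$,

$$
\sum_{w\notin X}D(Mwy,Mwy')\le16m^3D(y,y').
$$

**Proof:** (i) Apply the letters one at a time from the right. A point of $J$ stays in $J$. Also, $S_cy\notin J$ only if $y\le-c$ or $y=\infty$, and $U_cy\notin J$ only if $-c\le y\le0$. A trajectory outside $J$ can therefore branch only at $-c$, where it goes to $0$ and $\infty$. After that it never branches again, since it can stay outside $J$ only by staying at $0$ or at $\infty$.

(ii) From $S_c(y)U_c(y)=cy$ and monotonicity, induction on $m$ gives

$$
\sum_w|\ln(wy/wy')|=|\ln(y/y')| .
$$

This settles the case $D(y,y')<1$.

Suppose that $D(y,y')=1$. For $t\in J$, the value $S_c(t)$ is within a factor 2 of $\max\{t,c\}$, and $U_c(t)$ is within a factor 2 of $\min\{t,c\}$. Every endpoint of an interval $wJ$, other than $0$ and $\infty$, arises from some $c_j$ by fewer than $m$ such operations. So it lies in $Z=\bigcup_j[2^{-m}c_j,2^mc_j]$.

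The set $J\setminus Z$ has at most $m+1$ components, and each lies within a single $wJ$. All other intervals $wJ$ lie in $Z$, whose length on the $\ln$ scale is at most $2m^2$. The sum is therefore at most $m+1+2m^2\le4m^2$.

(iii) Call a prefix $v$ of a word *free* if $vJ$ contains neither $M^{-1}(0)$ nor $M^{-1}(\infty)$. At most two prefixes of each length are not free. Let $X$ be the set of words that are not free, and group the other words by their shortest free prefix. Such a prefix is either empty or a one-letter extension of a prefix that is not free. So there are at most $4m$ groups.

If $v$ is free, then $Mv$ has no zero or pole in $J$. Thus $Mv(t)=\pm(At+B)/(Ct+E)$ with nonnegative $A,B,C,E$, and on $J$

$$
\left|\frac{d\ln|Mv(t)|}{d\ln t}\right|=\left|\frac{At}{At+B}-\frac{Ct}{Ct+E}\right|\le1 .
$$

So $Mv$ does not increase $D$ on $J$. By part (ii), applied to the remaining letters if there are any, each group contributes at most $4m^2D(y,y')$. $\square$

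For the rest of this section, let $m=24$ and $N=2^m$. Then $5(16m^3+3)/N<1/4$.

**Lemma 2:** Let $h_0,\dots,h_\ell$ be fixed Möbius maps. Let $w_1,w_1',\dots,w_\ell,w_\ell'$ be independent uniformly random words of length $m$, each with its own fixed positive parameters. Put

$$
g=h_\ell\,w_\ell w_\ell'\,h_{\ell-1}\cdots h_1\,w_1w_1'\,h_0 .
$$

Then $\mathbb E\,D(gy,gy')\le2^{-\ell}$ for all $y,y'\in\hat{\mathbb R}$.

**Proof:** Let $Y_0=h_0y$ and $Y_i=h_iw_iw_i'Y_{i-1}$, and define $Y_i'$ from $y'$ in the same way. Call step $i$ *good* if $w_i'Y_{i-1}$ and $w_i'Y_{i-1}'$ both lie in $J$. Let $W_i=N^t$, where $t$ is the number of good steps among the first $i$. Put

$$
A_i=\sup_M\mathbb E\,[\,W_i\,D(MY_i,MY_i')\,],\qquad B_i=\mathbb E\,[1/W_i],
$$

where $M$ ranges over all Möbius maps. Then $A_0\le1$ and $B_0=1$.

By Lemma 1(i), whatever happened earlier, step $i$ fails to be good with probability at most $4/N$. Hence $B_i\le(5/N)B_{i-1}$.

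To bound $A_i$, fix $M$. Note that $(w_i,w_i')$ is independent of $(W_{i-1},Y_{i-1},Y_{i-1}')$. Conditioning on $(w_i,w_i')$ shows that the outcomes in which step $i$ is not good contribute at most $A_{i-1}$.

Whether the step is good does not depend on $w_i$. In a good step, the new factor $N$ in the weight cancels the probability $1/N$ of each value of $w_i$. So the good outcomes contribute

$$
\mathbb E\Big[W_{i-1}\mathbf 1_{\rm good}\sum_wD(Mh_iww_i'Y_{i-1},\,Mh_iww_i'Y_{i-1}')\Big].
$$

Apply Lemma 1(iii) to the fixed map $Mh_i$. Each of the at most two exceptional words contributes at most $A_{i-1}$. The other words together contribute at most

$$
16m^3\,\mathbb E\,[\,W_{i-1}D(w_i'Y_{i-1},w_i'Y_{i-1}')\,]\le16m^3A_{i-1}.
$$

Thus $A_i\le(16m^3+3)A_{i-1}$. Since $D\le1$, the Cauchy–Schwarz inequality gives

$$
\big(\mathbb E\,D(Y_\ell,Y_\ell')\big)^2\le A_\ell B_\ell\le4^{-\ell}.\qquad\square
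$$

**Lemma 3:** There is an absolute constant $\gamma>0$ with the following property. Let $c_1,\dots,c_k$ be nonzero reals, and choose each $\varphi_j$ independently and uniformly from $\{\mathrm{id},S_{c_j},U_{c_j}\}$. Then for every Möbius map $M$ and all $y,y'\in\hat{\mathbb R}$,

$$
\mathbb E\,D(M\varphi_1\cdots\varphi_ky,\;M\varphi_1\cdots\varphi_ky')\le\eta_k,\qquad\text{where }\eta_k=2\cdot2^{-\gamma k}.
$$

**Proof:** Form $\lfloor k/4m\rfloor$ disjoint blocks of $4m$ consecutive indices. In each block, mark $2m$ indices whose parameters have the same sign. Call a block *active* if $\varphi_j\ne\mathrm{id}$ exactly at its marked indices. Blocks are active independently, each with probability $\rho=(2/9)^{2m}$.

Condition on the set of active blocks and on all choices outside them. An active block with positive marked parameters is then a product of two independent uniform words of length $m$. For negative parameters the same is true after conjugation by $\nu(y)=-y$, because $S_{-c}=\nu S_c\nu$ and $U_{-c}=\nu U_c\nu$.

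So Lemma 2 applies, with $\ell$ equal to the number of active blocks. Removing the conditioning gives the bound $\mathbb E\,2^{-\ell}=(1-\rho/2)^{\lfloor k/4m\rfloor}$. $\square$

The resulting $\gamma$ is very small, and we have not tried to optimize it.

## 5 Parallel Lower Bound

The proof has three parts. We first realize the products of Lemma 3 by constant-free formulas. We then show that a rounded answer rarely depends on a deep part of such a formula. Finally, we apply this to each round in turn.

### 5.1 Constructing the Hard Formulas

Let $L=\lfloor(n-1)/5\rfloor$. We use one variable $x$, and five variables $z_j,u_j,v_j,s_j,t_j$ for each $j\le L$. The $j$th *section* is one of

$$
G_j^0(y)=\frac{y/z_j}{t_j/s_j},\qquad G_j^1(y)=\frac{y/z_j+u_j/v_j}{t_j/s_j},\qquad G_j^2(y)=\frac{s_j/t_j}{z_j/y+v_j/u_j}.
$$

For $\sigma\in\{0,1,2\}^L$, the *ladder* $f_\sigma$ is $G_1^{\sigma_1}(G_2^{\sigma_2}(\cdots G_L^{\sigma_L}(x)\cdots))$. It is a constant-free AROF over $\{+,\div\}$. Replacing each $+$ by $-$ amounts to negating the variables $u_j$, so everything below also applies to the basis $\{-,\div\}$.

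Let $a$ be a query with no zero coordinate. Put $d_j=s_j/(t_jz_j)$ and $c=z_ju_j/v_j$. At $a$, the three versions of section $j$ are the Möbius maps $d_jy$, $d_jS_c(y)$ and $d_jU_c(y)$. In particular, $f_\sigma(a)$ is not ERROR. The identities $dS_c(y)=S_{dc}(dy)$ and $dU_c(y)=U_{dc}(dy)$ move all the scalings inward, and give

$$
f_\sigma(a)=\varphi_1\cdots\varphi_L(y_0).\tag{1}
$$

Here $\varphi_j$ is $\mathrm{id}$, $S_{c_j}$ or $U_{c_j}$ according as $\sigma_j$ is $0$, $1$ or $2$. The numbers $c_j=d_1\cdots d_jz_ju_j/v_j$ and $y_0=d_1\cdots d_Lx$ are nonzero and depend only on $a$.

The choice $c_L=y_0=1$ shows that the three ladders with given $\sigma_1,\dots,\sigma_{L-1}$ compute different functions.

Ladders are easy to identify sequentially. By setting $z_j=v_j=s_j=t_j=1$, a query can choose $y_0$ and the $c_j$ freely. Suppose that $\sigma_1,\dots,\sigma_{j-1}$ are known. Take $y_0=1$ and $c_i=1$ for $i>j$, so that the input to $\varphi_j$ lies in $[1/n,n]$.

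- With $c_j=n^3$, the output of $\varphi_j$ is at least $n^3$ if $\sigma_j=1$, and at most $n$ otherwise.
- With $c_j=n^{-3}$, it is at most $n^{-3}$ if $\sigma_j=2$, and at least $1/n$ otherwise.

For $i<j$, take $c_i=n^{-5}$ if $\sigma_i=1$, and $c_i=n^5$ otherwise. These sections together change the value by a factor $1+O(1/n)$. So two queries with $b=1$ determine $\sigma_j$.

### 5.2 Bounding the Depth Seen by One Query

For an arbitrary query $a$, let $a^\varepsilon$ be obtained by replacing its zero coordinates with $\varepsilon$. Put

$$
F_\sigma(a)=\lim_{\varepsilon\to0^+}f_\sigma(a^\varepsilon).
$$

The limit exists in $\hat{\mathbb R}$, since $f_\sigma(a^\varepsilon)$ is a ratio of two polynomials in $\varepsilon$ that are not both zero. It equals $f_\sigma(a)$ unless that value is ERROR. We use the oracle that answers $\mathrm{fl}(F_\sigma(a))$, which rounds correctly.

**Lemma 4:** Let $\sigma$ and $\sigma'$ have the same fixed entries in positions $1,\dots,j$, the same uniformly random entries in positions $j+1,\dots,j+k$, and arbitrary fixed entries afterwards. Then for every query $a$ and every Möbius map $M$,

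$$
\mathbb E\,D(MF_\sigma(a),MF_{\sigma'}(a))\le\eta_k .
$$

**Proof:** If $a$ has no zero coordinate, use (1) and Lemma 3. The first $j$ maps are absorbed into $M$, and the two fixed tails determine $y$ and $y'$. For general $a$, apply this to $a^\varepsilon$ and let $\varepsilon\to0^+$. The bound is preserved because the expectation is a finite sum and $D$ is lower semicontinuous. $\square$

Let $\sigma|i$ denote $\sigma$ with all entries after the $i$th replaced by $0$.

**Lemma 5:** Let $j+2k\le L$. Fix $\sigma_1,\dots,\sigma_j$ and a query $a$, and choose the other entries of $\sigma$ uniformly. Then

$$
\Pr\big[\mathrm{fl}(F_\sigma(a))\ne\mathrm{fl}(F_{\sigma|j+2k}(a))\big]\le2^{b+2}\eta_k .
$$

**Proof:** Let $Y=F_\sigma(a)$, $Y'=F_{\sigma|j+2k}(a)$ and $V=F_{\sigma|j+k}(a)$. We use the first $k$ random entries to fix the order of magnitude, and the next $k$ to fix the digits.

Condition on the entries after position $j+k$ and apply Lemma 4. This shows that each of the events $D(Y,V)=1$ and $D(Y',V)=1$ has probability at most $\eta_k$. Suppose that neither occurs. If $V\in\{0,\infty\}$, then $Y=Y'=V$. Otherwise $Y$ and $Y'$ lie between $V/e$ and $eV$. Since $e^2<8$, this interval contains at most $4\cdot2^{b-1}$ points at which $\mathrm{fl}$ jumps.

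The values $F_\tau(a)$, for $\tau\in\{0,1,2\}^L$, form a finite set. For each jump, choose a threshold $\theta$ outside this set that divides the set in the same way as the jump does. If $\mathrm{fl}(Y)\ne\mathrm{fl}(Y')$, then one of these thresholds lies strictly between $Y$ and $Y'$, and so $D(Y-\theta,Y'-\theta)=1$.

There are at most $2^{b+1}$ thresholds, and they depend only on $\sigma_1,\dots,\sigma_{j+k}$. Condition on these entries and on those after position $j+2k$. By Lemma 4 with $M(y)=y-\theta$, each threshold satisfies $D(Y-\theta,Y'-\theta)=1$ with probability at most $\eta_k$. The total probability is at most $(2+2^{b+1})\eta_k$. $\square$

### 5.3 Counting the Rounds

**Theorem 6:** Let $\mathcal B$ contain $\div$ and at least one of $+$ and $-$. For all $b,p\ge1$, interpolating constant-free AROFs over $\mathcal B$ with $p$ queries per round to a $b$-bit oracle requires

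$$
\Omega\!\left(\frac{n}{b+\log p+\log n}\right)
$$

rounds, even if the oracle rounds correctly.

**Proof:** Consider an algorithm with $r$ rounds. We may assume that $1\le r\le n$. Let

$$
k=\lceil(b+\log(pr)+5)/\gamma\rceil,
$$

and suppose that $2kr<L$. Fix the random choices of the algorithm, and let the target be $f_\sigma$ for a uniformly random $\sigma$.

In a *simulated run*, answer each query $a$ of round $t$ with $\mathrm{fl}(F_{\sigma|2kt}(a))$. The queries of round $t$ in this run depend only on the first $2k(t-1)$ entries of $\sigma$. So Lemma 5 applies to each of them, with $j=2k(t-1)$. The probability that any simulated answer differs from the true answer is at most $rp\,2^{b+2}\eta_k\le1/4$. If none differs, the true run and the simulated run coincide.

The output of the simulated run does not depend on $\sigma_L$, so it is correct with probability at most $1/3$. The true run is therefore correct with probability at most $1/3+1/4<2/3$. This remains so after averaging over the algorithm's random choices, which is a contradiction. Hence $r\ge L/2k$. $\square$

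The convention on ERROR was used only for queries with a zero coordinate. Theorem 6 therefore also holds if ERROR is reported faithfully and all coordinates must be nonzero. We do not know the answer for constant-free formulas when both zero coordinates and ERROR reports are available. With bounded constants, no such restriction is needed.

**Theorem 7:** The bound of Theorem 6 holds for a class of AROFs that never evaluate to ERROR and whose only constants are the coefficients of unary Möbius gates, all of them integers between $0$ and $2^{48}$.

**Proof:** Take the formulas

$$
M_1(x_1+M_2(x_2+\cdots+M_n(x_n)\cdots)),
$$

where each $M_j$ is a product of 48 factors from $\{S_1,U_1\}$. Every binary gate is an addition with one finite input, so ERROR never arises. Let $L=n$, and let $\sigma_j$ be the word that defines $M_j$.

A query only inserts translations between the maps $M_j$. Hence Lemma 2 gives the conclusion of Lemma 4, with $2^{-k}$ in place of $\eta_k$. Different words map $J$ to disjoint intervals, so formulas that differ only in $\sigma_L$ compute different functions. The proofs of Lemma 5 and Theorem 6 now apply, with any fixed word in the role of the entry $0$. $\square$

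## 6 A Matching Interpolation Algorithm

Let the target $f=P/Q$ be a constant-free AROF, where $(P,Q)=(P_f,Q_f)$. Rounding limits the accuracy of each value, but zeros and poles can still be located accurately over several rounds. The algorithm first uses this to measure some logarithmic derivatives of $P$ and $Q$. It then identifies the atoms at the top of the formula. One further round determines the remaining atoms.

### 6.1 Measuring Logarithmic Derivatives

For an index $i$ and a point $a$ with $P(a)Q(a)\ne0$, write

$$
\alpha=\frac{\partial_iP(a)}{P(a)},\qquad\beta=\frac{\partial_iQ(a)}{Q(a)} .
$$

**Lemma 8:** Suppose that $|\alpha|,|\beta|\le H$ for a known $H\ge1$, and let $q\ge300nH$. There is a procedure with $q$ queries per round and $O(1+n/(b+\log q))$ rounds that either gives up or returns $\alpha$ and $\beta$, in some order, to within $2^{-17n}$. It does not give up if $|\alpha-\beta|\ge1/(2n)$.

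**Proof:** For $u\ne0$, replace $a_i$ by $a_i-1/u$. By multilinearity, the value of $f$ becomes

$$
\psi(u)=f(a)\,\frac{u-\alpha}{u-\beta}.
$$

Call $u$ *negative* if its answer is a real number whose sign is opposite to that of the answer at $a$. If $\alpha\ne\beta$, the negative points are exactly those strictly between $\alpha$ and $\beta$. If $\alpha=\beta$, only the ERROR point $u=\alpha$ can be negative.

In the first round, query $a$ and a grid of spacing $\delta=1/(50n)$ in $[-H-1,H+1]$ that avoids $0$. Give up if fewer than 22 grid points are negative. This does not happen when $|\alpha-\beta|\ge25\delta$. If the procedure continues, it knows two closed intervals of length $\delta$, at distance at least $21\delta$, one containing $\alpha$ and the other $\beta$.

Subdividing both intervals and reading signs shrinks them by a factor $\Omega(q)$ per round. This reaches the required accuracy in $O(1+n/\log q)$ rounds.

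If $b\ge6$, there is a second method. The ratio $|\psi(u)/f(a)|$ is at most $1/21$ on the interval of $\alpha$ and at least $21$ on that of $\beta$, so we know which is which. Suppose that $\hat\alpha,\hat\beta$ are nonzero estimates with errors at most $\xi\le\delta$. Put

$$
e_1=\frac{\hat\alpha-\alpha}{\hat\alpha-\hat\beta},\qquad e_2=\frac{\beta-\hat\beta}{\hat\alpha-\hat\beta},
$$

so that $|e_1|,|e_2|\le1/19$. Two queries give the numbers

$$
\kappa_1=\frac{\psi(\hat\alpha)}{f(a)}=\frac{e_1}{1-e_2},\qquad\kappa_2=\frac{f(a)}{\psi(\hat\beta)}=\frac{e_2}{1-e_1}
$$

with relative error at most $3\cdot2^{-b}$. Solving for $e_1$ and $e_2$ gives

$$
e_1=\frac{\kappa_1(1-\kappa_2)}{1-\kappa_1\kappa_2},\qquad e_2=\frac{\kappa_2(1-\kappa_1)}{1-\kappa_1\kappa_2}.
$$

Since $|\kappa_1|,|\kappa_2|\le1/18$, we obtain $e_1$ and $e_2$ with relative error at most $6\cdot2^{-b}$. Correct the estimates accordingly, and move them slightly if they equal $0$. The new errors are at most $2^{3-b}\xi\le2^{-b/2}\xi$. So $O(1+n/b)$ rounds suffice. The faster of the two methods meets the stated bound. $\square$

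### 6.2 Finding the Principal Atoms

By expanding the $\times$ and $\div$ gates at the top of the formula, write $f=\prod_tf_t^{\pm1}$, where each $f_t$ is a leaf or has top gate $+$ or $-$. We call the polynomials $P_{f_t}$ the *principal atoms* of $f$. Note that $PQ=\prod_tP_{f_t}Q_{f_t}$.

The next lemma shows that, in the absence of constants, a principal atom can always be measured.

**Lemma 9:** Let $a\in[1,2]^n$ be a point at which no atom vanishes, and let $R$ be a principal atom. Then $R$ has a variable $x_i$ for which $|\alpha-\beta|\ge1/(2n)$ and $\partial_iR(a)/R(a)\in\{\alpha,\beta\}$.

**Proof:** For a subformula $g$, let $I(g)=\sum_i|a_i\,\partial_ig(a)/g(a)|$. A leaf has $I=1$. A product or quotient of $g$ and $h$ has $I=I(g)+I(h)$. For a sum or difference,

$$
I(g\pm h)=\frac{|g(a)|\,I(g)+|h(a)|\,I(h)}{|g(a)\pm h(a)|}.
$$

By induction, $I(g)\ge1$ for every subformula.

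Let $R=P_{f_t}$. For $x_i$ in $f_t$ we have $\alpha-\beta=\pm\partial_if_t(a)/f_t(a)$, so some such variable satisfies $|\alpha-\beta|\ge1/(2n)$. By Property 1, $R$ depends on $x_i$. It divides one of the multilinear polynomials $P$ and $Q$, and the cofactor does not involve $x_i$. This gives the second claim. $\square$

**Lemma 10:** Let $p\ge n^4$. In $O(1+n/(b+\log p))$ rounds one can find a list of atoms that, with probability at least $2/3$, contains all principal atoms and only atoms that divide $PQ$.

**Proof:** Let $\ell=2\lceil\log n\rceil+12$ and $H=40n\ell$. Choose $\ell$ independent uniform points of $[1,2]^n$. Almost surely no atom vanishes at any of them. For each point $a$ and each index $i$, run the procedure of Lemma 8, all in parallel, with $q=\lfloor p/(n\ell)\rfloor$. For large $n$ we have $q\ge300nH$ and $q\ge\sqrt p$.

With the other coordinates fixed, $\alpha$ is either $0$ or of the form $1/(a_i-r)$, and the same is true of $\beta$. So each exceeds $H$ in absolute value with probability at most $2/H$. The hypothesis of Lemma 8 therefore holds in all runs, except with probability $1/10$. Assume that it does.

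Say that an atom $R$ *passes* at $a$ if, for some variable $x_i$ of $R$, the number $\partial_iR(a)/R(a)$ is within $2^{-17n}$ of a value returned for $(a,i)$. List the atoms that pass at all $\ell$ points. By Lemmas 8 and 9, every principal atom is listed.

Now let $R$ be an atom that does not divide $PQ$. Since $R$ is irreducible, the polynomials

$$
P\,\partial_iR-R\,\partial_iP\qquad\text{and}\qquad Q\,\partial_iR-R\,\partial_iQ
$$

are nonzero for every variable $x_i$ of $R$. If $R$ passes at $a$, then one of these at most $2n$ polynomials has absolute value at most $2\cdot2^{-17n}\cdot9^n\le2^{-12n}$ at $a$.

This last event depends only on $a$. By Property 2, its probability is at most $2n2^{-n}\le2^{-n/2}$. The probability that it occurs at all $\ell$ points for some such $R$ is at most $(32n)^n2^{-n\ell/2}\le2^{-n}$. $\square$

### 6.3 Determining a Formula from its Principal Atoms

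**Theorem 11:** For every basis $\mathcal B$, every $b\ge1$ and every $p\ge n^4$, constant-free AROFs over $\mathcal B$ can be interpolated from a $b$-bit oracle in $O(1+n/(b+\log p))$ rounds, with no bound on the computation between rounds.

**Proof:** Suppose that the list of Lemma 10 is correct. Add to it every atom that divides a nonzero $\Delta_{ij}R$, for $R$ in the original list. By Property 1(3), the extended list contains every atom that divides $PQ$.

Each variable occurs in at most two atoms of the original list, so at most $n^2$ of the polynomials $\Delta_{ij}R$ are nonzero. Each has degree at most $2n$. The extended list therefore has $O(n^3)$ members. (If it is longer, the algorithm stops and fails.)

For each member $R$, choose a real point at which $R$ vanishes and no other atom does. To see that one exists, write $R=Ax_i+B$, where $A\ne0$ and $B$ do not involve $x_i$. No other atom is divisible by $R$, so each becomes a nonzero rational function under the substitution $x_i=-B/A$. Since there are finitely many atoms, generic values of the other variables will do.

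Query all of these points in one round. None of them gives ERROR, because $P$ and $Q$ are coprime products of atoms. The answer is $0$ if $R$ divides $P$, it is $\infty$ if $R$ divides $Q$, and it is a nonzero real otherwise. As $P$ and $Q$ are multilinear, this determines them up to sign. The answer at any of the points chosen in Lemma 10 fixes the sign of $f$. Output any formula over $\mathcal B$ that computes this function. $\square$

### 6.4 The Remaining Bases

**Theorem 12:** If $\mathcal B\subseteq\{\times,\div\}$ or $\mathcal B\subseteq\{+,-,\times\}$, then constant-free AROFs over $\mathcal B$ can be interpolated from a 1-bit oracle in two rounds of at most $n^2$ queries.

**Proof:** In the first case $f=\prod_i x_i^{e_i}$ with $e_i\in\{0,1,-1\}$. The query with $x_i=8$ and all other coordinates $1$ reveals $e_i$.

In the second case $f=P$. Choose $a$ uniformly in $[1,2]^n$, and let $\Lambda=2^{16n}$. Query all points obtained by adding $\Lambda$ to one or two coordinates of $a$. The values there are

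$$
f(a)+\Lambda\,\partial_if(a)\qquad\text{and}\qquad f(a)+\Lambda\big(\partial_if(a)+\partial_jf(a)\big)+\Lambda^2\partial_i\partial_jf(a).
$$

The number $f(a)$ and these derivatives are at most $3^n$ in absolute value. By Property 2, except with probability $n^22^{-n}$, those derivatives that are not identically zero exceed $2^{-12n}$ in absolute value. So the sizes of the answers reveal which variables occur in $f$ and which pairs occur in a common monomial.

The monomials of $f$ are exactly the maximal cliques of the graph formed by these pairs (compare [KLNSW93]). This follows by induction, since an additive gate takes the disjoint union of two graphs and a multiplication gate takes their join.

It remains to find the signs. Pushing the minus signs down to the leaves shows that the sign of a monomial is an $\mathbb F_2$-linear function of its exponent vector. Choose at most $n$ monomials whose exponent vectors span all the others over $\mathbb F_2$, and query these vectors in the second round. No monomial divides another, so each value is the coefficient of the chosen monomial. This determines all the signs. $\square$

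Theorems 6, 11 and 12 give the following classification.

**Corollary 13:** Let $b\ge1$ and $p\ge n^4$. The number of rounds needed to interpolate real constant-free AROFs over $\mathcal B$, with $p$ queries per round to a $b$-bit oracle, is

$$
\Theta\!\left(1+\frac{n}{b+\log p}\right)
$$

if $\mathcal B$ contains $\div$ and at least one of $+$ and $-$. For every other basis it is at most two.
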